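# Optimal approximation factors for multi-label cooperative cuts under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label cooperative cut charges each label a submodular function of its boundary edges. We determine the approximability of these energies for every family of such functions that are positive on single edges. The graph and the number of labels are unrestricted, and each term may assign its functions to the labels in its own way. An explicit ratio, computed from one term at a time, is attained by α-expansions and equals the integrality gap of the local polytope. Under the Unique Games Conjecture, every smaller factor is NP-hard. In particular, the factor $\beta(1+\gamma)$ of Jegelka and Bilmes is then optimal. If only edges with a common tail are coupled, we improve it to $1+\beta\gamma$, which is optimal in the same sense. Without the conjecture, we show that the general problem is NP-hard to approximate within $n^{1/2-\epsilon}$, even if all labels share one explicit function and every binary move can be computed exactly.

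## 1. Introduction

Multi-label energies in computer vision are commonly minimized by a sequence of binary moves. For α-expansions, approximation factors are known for metric pairwise potentials [2] and for various higher-order potentials [6, 7]. Such a factor, however, does not tell whether the loss is caused by the method or by the energy.

Jegelka and Bilmes [10] apply moves to energies in which the cut edges interact. Their main model is the following.

**Definition 1 (Multi-label Cooperative Cut).** *Given a directed graph $(\mathcal V,\mathcal E)$ on $n$ nodes, labels $\mathcal L$, unary terms $\psi_v\ge 0$, and a submodular function $f_k:2^{\mathcal E}\to\mathbb R_+$ for each label $k$, find $x\in\mathcal L^{\mathcal V}$ minimizing*
$$E(x)=\sum_v\psi_v(x_v)+\sum_k f_k(\Gamma_k(x)),\qquad \Gamma_k(x)=\{(u,v)\in\mathcal E: x_u=k\ne x_v\}.$$

Submodularity means $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. Throughout, edge cost functions are also nondecreasing, rational-valued and zero on $\emptyset$. Suppose that for all labels $k,\ell$, edges $e$ and edge sets $A$,
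$$\sum_{e\in A}f_k(e)\le\beta f_k(A),\qquad 0<f_k(e)\le\gamma f_\ell(e). \tag{1}$$
Then the analysis in [10] gives the factor $\beta(1+\gamma)$. This guarantee comes from a first phase that ignores the coupling altogether. One might therefore hope to improve it by adaptive bounds, by cooperative moves, by a relaxation, or by restricting the functions $f_k$.

We answer this question for all families of functions at once, provided that the terms can be placed in any graph and each term can assign its functions to the labels freely. The answer is a ratio $\rho$ that compares the cost of a boundary with the cost of inserting a further label along it. Expansions that keep the coupling at each tail and discard the rest attain $\rho$. Under the Unique Games Conjecture (UGC) [12], it is NP-hard to do better when there are sufficiently many labels. A proof of the UGC has recently been announced [17]; we keep it as a hypothesis.

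The closest earlier results concern particular energies. For the Potts model, the integrality gap tends to 2 [13], and such gaps imply hardness under the UGC [15, 4]. Ene and Vondrák [3] show that arbitrary label-dependent submodular node costs admit no finite factor. They also propose the simplex lattice as a gap instance for hypergraph labeling, and Mirzakhani and Vondrák [16] find the minimum number of its non-monochromatic cells. We use the same lattice, but need to know which labels meet in a cell. For two labels, curvature-dependent lower bounds are known in the value oracle model [9], and submodular upper bounds are UGC-optimal for certain cardinality-based hypergraph cuts [1].

## 2. Classes of cooperative energies

We describe a class of energies by its admissible terms. The definition is more general than cooperative cuts, because the lower bound does not use submodularity.

**Definition 2 (Template).** *A template has a finite set $W$ of positions, partitioned into blocks $W_1,\dots,W_t$, and a finite set $\Theta$ of types. It assigns a rational cost $\Phi(x)\ge0$ to every labeling $x$ of $W$ by labels that have types. The cost depends only on which positions carry equal labels and on the types of these labels. We require:*

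**(T1)** *$\Phi(x)=0$ if and only if $x$ is constant on every block. If $x$ is constant on all blocks other than $W_i$, then $\Phi(x)$ depends only on the restriction of $x$ to $W_i$. We call this function on labelings of $W_i$ the block cost $\varphi_i$.*

A *term* gives each label in $\mathcal L$ a type and puts each position on a variable, with repetitions allowed. For a family $\mathcal F$ of templates, an *$\mathcal F$-energy* is a sum of nonnegative unary terms and positively weighted terms from $\mathcal F$, over any finite label set.

Both models of [10] have this form. A *coupling* consists of a finite edge set, a partition of it into *stars*, and a finite set $F$ of submodular functions that are positive on single edges. Each star is a block, with one position for the common tail and one for each head. If all stars are single edges, the edges can be placed anywhere.

**M1** There is one type, $F=\{f\}$, and $\Phi(x)=f(\Gamma(x))$, where $\Gamma(x)=\bigcup_k\Gamma_k(x)$.

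**M2** The types are the members of $F$. With $f_k$ the type of label $k$, the cost is $\Phi(x)=\sum_kf_k(\Gamma_k(x))$.

A sum of M2 terms is again an instance of Definition 1, on the disjoint union of their edge sets.

We next define the ratio. For a labeling $y$, a label $\alpha$ and a type $\theta$, let $y^{\alpha,\theta}$ be the labeling that keeps $\alpha$ and replaces all other labels by one new label of type $\theta$. The *detour cost* of $y$ is
$$D(y)=\sum_{i=1}^t d_i(y),\qquad d_i(y)=\max_{\theta\in\Theta}\sum_\alpha\varphi_i(y^{\alpha,\theta}).$$
Note that $d_i(y)=0$ exactly when $y$ is constant on $W_i$. We assume that some template in $\mathcal F$ is not identically zero, and set
$$\rho(\mathcal F)=\sup\Big\{\frac{D(y)}{\Phi(y)}:\ \Phi\in\mathcal F,\ \Phi(y)>0\Big\}. \tag{2}$$

Let $x[X\to\alpha]$ be the labeling $x$ with the positions in $X$ switched to $\alpha$, and let $Y_\alpha=\{w:y_w=\alpha\}$. A template is *expandable* if the following hold for all $x$, $y$, $\alpha$ and $i$.

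**(T2)** $\Phi(x)\le\sum_i\varphi_i(x)$.

**(T3)** The function $X\mapsto\varphi_i(x[X\to\alpha])$ is submodular.

**(T4)** $\varphi_i(x)+\sum_\alpha\big(\varphi_i(x[Y_\alpha\to\alpha])-\varphi_i(x)\big)\le d_i(y)$.

We will see that all M1 and M2 templates are expandable.

Finally, $\mathrm{LP}(E)$ denotes the value of the local polytope relaxation. This relaxation chooses a distribution on the labels of each variable and a distribution on the labelings of the variables of each term, with consistent marginals. It minimizes the total expected cost.

**Theorem 1.** *Let $\mathcal F$ be a family of templates and $\rho=\rho(\mathcal F)$.*

*(a) If all templates are expandable and $\rho<\infty$, then α-expansions find a $\rho$-approximation for every $\mathcal F$-energy $E$ in polynomial time. Moreover, $\min E\le\rho\,\mathrm{LP}(E)$.*

*(b) Let $1\le R<\rho$; the templates need not be expandable. There is an $\mathcal F$-energy with $\min E>R\cdot\mathrm{LP}(E)$. Under the UGC, approximating $\mathcal F$-energies within $R$ is NP-hard, already for a fixed number of labels that depends on $\mathcal F$ and $R$.*

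In (a), the energy is given as a list of terms that can be evaluated, with all weighted costs scaled to integers. The running time is polynomial in the numbers of variables, positions and labels, and in the bit length of the costs.

Section 3 proves (a). Section 4 gives a lemma on Sperner labelings, from which Section 5 derives (b). Section 6 evaluates $\rho$ for concrete classes, and Section 7 shows that exact moves do not suffice when the coupling is unbounded.

## 3. Expansions with block-wise upper bounds

We first check that the cooperative models are expandable.

**Lemma 1.** *Every M1 or M2 template is expandable. If block $i$ is a star $S$ with tail $u$, and $S_\alpha$ is the set of its edges whose head has label $\alpha$ in $y$, then*
$$d_i(y)=f_{y_u}(S\cap\Gamma(y))+\max_{f\in F}\sum_{\alpha\ne y_u}f(S_\alpha). \tag{3}$$
*A template that satisfies (T2) is also expandable if its blocks are pairs and each $\varphi_i$ obeys the triangle inequality. Symmetry of $\varphi_i$ is not needed.*

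*Proof.* In both models, $\varphi_i(x)=f_{x_u}(S\cap\Gamma(x))$. Positivity gives (T1), and subadditivity gives (T2). For $\alpha=y_u$, the labeling $y^{\alpha,\theta}$ cuts $S\cap\Gamma(y)$ and the tail keeps its label. For $\alpha\ne y_u$, it cuts $S_\alpha$ and the tail has type $\theta$. This gives (3).

Let $k=x_u$ and $A=S\cap\Gamma(x)$. For (T3), let $B$ be the set of edges with head in $X$, and let $H$ be the set of edges whose head does not have label $\alpha$ in $x$. If $k=\alpha$, the cost of the move is $f_\alpha(H\setminus B)$, which is submodular. Otherwise the cost is $f_k(A\cup B)$ for $u\notin X$, and $f_\alpha(H\setminus B)$ for $u\in X$. Both are submodular in $B$. The first is nondecreasing and the second nonincreasing, so the marginal cost of $u$ is nonincreasing in $B$. This proves (T3).

For (T4), the labeling $x[Y_\alpha\to\alpha]$ with $\alpha=y_u$ costs at most $f_{y_u}(S\cap\Gamma(y))$. For any other $\alpha$, it costs at most $f_k(A\cup S_\alpha)\le\varphi_i(x)+f_k(S_\alpha)$. Summing and comparing with (3) proves (T4).

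For pairs, (T3) is the triangle inequality $\varphi_i(k,\ell)\le\varphi_i(k,\alpha)+\varphi_i(\alpha,\ell)$. Both sides of (T4) vanish if $y$ is constant. If $x=(k,\ell)$ and $y=(a,b)$ with $a\ne b$, the left side is
$$\varphi_i(a,\ell)+\varphi_i(k,b)-\varphi_i(k,\ell)\le\varphi_i(a,k)+\varphi_i(k,b).$$
Replacing $k$ by a new label of the same type does not decrease the last expression, so it is at most $d_i(y)$. ∎

For pairs, $d_i(a,b)$ is thus the largest cost of going from $a$ to $b$ through a third label. This case includes M2 with undirected boundaries, where $\varphi_i(k,\ell)=f_k(e)+f_\ell(e)$ for $k\ne\ell$.

Given an energy $E$, let $\widetilde E$ be the energy with each $\Phi$ replaced by $\sum_i\varphi_i$, and let $E_D$ be the energy with each $\Phi$ replaced by $D$. By (T2), $E\le\widetilde E$. A related node-wise upper bound is used for binary cuts in [11]. The algorithm repeatedly makes the best expansion move for $\widetilde E$, over all labels. By (T3), each step consists of $|\mathcal L|$ submodular minimizations, which take polynomial time [8].

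**Lemma 2.** *For expandable templates, the algorithm reaches in polynomially many steps a labeling $x$ with $E(x)\le E_D(y)$ for all $y$.*

*Proof.* As in [2], we compare with the moves suggested by $y$. A unary term satisfies (T4) with equality when the right side is $\psi_v(y_v)$. Summing over all unary terms and blocks gives
$$\sum_\alpha\big(\widetilde E(x[Y_\alpha\to\alpha])-\widetilde E(x)\big)\le E_D(y)-\widetilde E(x).$$
The best move $x^+$ therefore satisfies
$$\widetilde E(x^+)-E_D(y)\le\big(1-1/|\mathcal L|\big)\big(\widetilde E(x)-E_D(y)\big).$$
Starting from $x^0$, the difference is less than 1 after $\lceil|\mathcal L|\ln(1+\widetilde E(x^0))\rceil$ steps. Being an integer, it is then at most 0. ∎

Taking $x=y$ in (T4) gives $\Phi\le\sum_i\varphi_i\le D$. Hence $\rho\ge1$ and $E_D\le\rho E$, so Lemma 2 yields the factor $\rho$.

It remains to compare with the relaxation, as is done for pairwise energies in [14]. Let $x$ minimize $\widetilde E$, and let $\mu$ be an optimal relaxed solution. For each $\alpha$, the function $X\mapsto\widetilde E(x[X\to\alpha])-\widetilde E(x)$ is nonnegative, and so is its Lovász extension at $(\mu_v(\alpha))_v$. This extension is the sum of the extensions of the individual summands.

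Each summand is submodular, so its extension is at most its expectation under any random set with these marginals [8]. We use the set $Y_\alpha$, with $y$ drawn from the distribution that $\mu$ assigns to the term. Summing over $\alpha$ and applying (T4) bounds $\widetilde E(x)$ by the relaxed cost of $\mu$ under $E_D$. That cost is at most $\rho\,\mathrm{LP}(E)$. This proves Theorem 1(a).

## 4. Sperner labelings

Let $T$ be a set of $K$ labels, and let $\Delta_q(T)$ be the set of nonnegative integer vectors indexed by $T$ with sum $q$. A *Sperner labeling* $\ell:\Delta_q(T)\to T$ gives each point $v$ a label with $v_{\ell(v)}>0$. A *cell* is a vector $z\in\Delta_{q-1}(T)$. Its *corner* $\alpha$ is the point $z+e_\alpha$, where $e_\alpha$ is the unit vector. This corner is *self-labeled* if $\ell(z+e_\alpha)=\alpha$.

Fix $s\ge2$. Draw a uniform cell and, independently, a uniform sequence of distinct labels $\alpha_1,\dots,\alpha_s\in T$. Let $p$ be the probability that corners $\alpha_1$ and $\alpha_2$ have different labels. Let $G_j$ be the event that corner $\alpha_j$ is self-labeled, while the other $s-1$ chosen corners share one label outside $\{\alpha_1,\dots,\alpha_s\}$. The events $G_j$ are disjoint, and they produce exactly the labelings in the detour cost. We show that a labeling with a small boundary cannot avoid them.

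**Lemma 3.** *If $K\ge\max\{5,s+1\}$ and $q\ge K^6$, then every Sperner labeling satisfies, for each $j$,*
$$\Pr[G_j]\ge\frac{1-2/K}{q}-\frac{s+4}{\sqrt K}\,p.$$

Let $m=m(z)$ be the number of self-labeled corners of $z$. To prove Lemma 3, we bound two moments of $m$.

**Claim 1.** *For all $K\ge2$ and $q\geq 1$, $\mathbb E[m-1]=(K-1)/q$.*

**Claim 2.** *Under the assumptions of Lemma 3, $\mathbb E[m(m-1)]\le4Kp+1/q$.*

For the first claim we shift each point against its label, an idea from [16]. The map $v\mapsto(v-e_{\ell(v)},\ell(v))$ is a bijection from $\Delta_q(T)$ to the pairs of a cell and one of its self-labeled corners. Hence
$$\mathbb E[m]=\binom{q+K-1}{K-1}\Big/\binom{q+K-2}{K-1}=1+\frac{K-1}{q}.$$
This proves Claim 1.

For Claim 2, we count the quadruples $(z,\alpha,\alpha',\kappa)$ in which the three labels are distinct, corners $\alpha$ and $\alpha'$ of $z$ are self-labeled, and $z_\kappa\ge1$. Consider the point
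$$w=z+e_\alpha+e_{\alpha'}-e_\kappa\in\Delta_q(T).$$
It cannot have both labels $\alpha$ and $\alpha'$. By symmetry, at least half of the quadruples have $\ell(w)\ne\alpha$.

Map each such quadruple to $(z',\kappa,\alpha')$, where $z'=z+e_\alpha-e_\kappa$. Corner $\kappa$ of $z'$ is $z+e_\alpha$ and has label $\alpha$. Corner $\alpha'$ of $z'$ is $w$ and has a different label. The map is injective, because $\alpha$ can be read off corner $\kappa$. There are $pK(K-1)|\Delta_{q-1}(T)|$ triples of a cell and two differently labeled corners, so there are at most twice as many quadruples.

A cell with at most one zero coordinate contributes at least $(K-3)m(m-1)$ quadruples. Two given coordinates of a random cell vanish with probability
$$\frac{(K-1)(K-2)}{(q+K-2)(q+K-3)}\le\frac{K^2}{q^2}.$$
The remaining cells therefore have probability at most $K^4/q^2$, and they satisfy $m(m-1)\le K^2$. Altogether,
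$$\mathbb E[m(m-1)]\le\frac{2K(K-1)}{K-3}\,p+\frac{K^6}{q^2}\le4Kp+\frac1q.$$
This proves Claim 2.

Now fix a cell $z$, and let $p(z)$ be the probability that two random distinct corners of $z$ have different labels. Let $c$ be a most frequent label on its corners, and let $b$ be the number of corners with another label. Every corner differs in label from at least $b$ others, so $p(z)\ge b/(K-1)$.

At least $m-1$ self-labeled corners $\alpha$ have $\alpha\ne c$. Suppose $\alpha_j$ is one of them. Then $G_j$ occurs if every other chosen corner has label $c$ and is not corner $c$ itself. At most $(b-1)+1$ of the remaining $K-1$ corners fail this condition. For $m\ge1$, a union bound thus gives $K\Pr[G_j\mid z]\ge(m-1)(1-s\,p(z))$.

It follows that every cell satisfies
$$K\Pr[G_j\mid z]\ \ge\ (m-1)-\frac{m(m-1)}{\sqrt K}-s\sqrt K\,p(z).$$
Indeed, the right side is nonpositive if $m=0$ or $m\ge\sqrt K$, and otherwise the inequality follows from the union bound. Taking expectations and inserting the two claims gives
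$$K\Pr[G_j]\ge\frac{K-2}{q}-(s+4)\sqrt K\,p.$$
This proves Lemma 3. ∎

## 5. Matching lower bound

We now turn any single labeling of a template into a gap instance.

**Lemma 4.** *Let $\Phi$ be a template, $a$ a labeling with $\Phi(a)>0$, and $\epsilon\in(0,1)$. There are an integer $q$ and a $\{\Phi\}$-energy $E$ with*
$$\mathrm{LP}(E)\le\Phi(a)/q\qquad\text{and}\qquad\min E\ge(1-\epsilon)D(a)/q.$$

To prove Lemma 4, we place the blocks in independent random cells. Independence removes the discount between blocks, and Lemma 3 forces the detours within each block.

Let $1,\dots,s$ be the labels that $a$ uses, so $s\ge2$. Let $\theta_i$ be a type that attains the maximum in $d_i(a)$. Write $D=D(a)>0$, and let $\eta$ be the smallest of the finitely many positive values of $\Phi$. We choose $K\ge\max\{5,s+1\}$ and $q\ge K^6$ below. The energy is constructed as follows.

*Labels and variables.* There are $s+t(K-s)$ labels. There is a variable $(i,v)$ for each block $i$ and each $v\in\Delta_q(\mathcal L)$. Its unary cost is $0$ for the labels $k$ with $v_k>0$, and $D$ for the others.

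*Layouts.* A layout consists of an injection $\sigma:\{1,\dots,s\}\to\mathcal L$ and an ordered partition of the remaining labels into sets $C_1,\dots,C_t$ of size $K-s$. Label $\sigma(j)$ gets the type that $j$ has in $a$, and the labels in $C_i$ get type $\theta_i$. Let $T_i=\{\sigma(1),\dots,\sigma(s)\}\cup C_i$, and view $\Delta_q(T_i)$ as a face of $\Delta_q(\mathcal L)$. The number $N$ of layouts does not depend on $q$.

*Terms.* There is one term for each layout and each choice of cells $z^i\in\Delta_{q-1}(T_i)$, $i=1,\dots,t$. It uses the types of the layout and puts position $w\in W_i$ on the variable $(i,z^i+e_{\sigma(a_w)})$. The terms have equal weights that sum to one, so we can speak of a random term.

**Claim 3.** *$\mathrm{LP}(E)\le\Phi(a)/q$.*

**Claim 4.** *For suitable $K$ and $q$, every labeling $x$ has $E(x)\ge(1-\epsilon)D/q$.*

Give variable $(i,v)$ the distribution $v/q$, which has no unary cost. In each term, use the labeling $\sigma\circ a$ with probability $1/q$. Otherwise, give each block $i$ a constant label drawn from $z^i/(q-1)$. Positions on the same variable always receive the same label. Position $w\in W_i$ has the marginal $(z^i+e_{\sigma(a_w)})/q$, as required. By (T1), the expected cost is $\Phi(a)/q$. This proves Claim 3.

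For Claim 4, we may assume that $E(x)<D/q$. Then $x$ pays no unary cost, so it is a Sperner labeling of every face in each of the $t$ copies of the lattice.

A term with a nonconstant block costs at least $\eta$. A given block of a random term is therefore nonconstant with probability at most $D/(\eta q)$. Conditioned on any one layout, this probability is at most $ND/(\eta q)$, and the blocks are independent. By (T1),
$$\Phi\ \ge\ \sum_i\varphi_i\cdot\mathbf 1[\text{all blocks other than } i \text{ are constant}].$$
Taking expectations, first for a fixed layout, gives
$$E(x)\ \ge\ \Big(1-\frac{tND}{\eta q}\Big)\sum_i\mathbb E[\varphi_i]. \tag{4}$$

Consider a block $i$ on which $a$ is not constant; the other blocks have $d_i(a)=0$. Conditioned on $T_i$, the cell $z^i$ and the sequence $\sigma(1),\dots,\sigma(s)$ are distributed as in Lemma 3. Two positions of the block lie on distinct random corners. Hence the average of $p$ over $T_i$ is at most the probability that the block is nonconstant, which is at most $D/(\eta q)$. Averaging Lemma 3 over $T_i$ gives
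$$\Pr[G_j]\ge\frac{1-\delta}{q},\qquad\text{where}\quad\delta=\frac2K+\frac{(s+4)D}{\eta\sqrt K}.$$

On $G_j$, the positions of $W_i$ with $a_w=j$ have label $\sigma(j)$. All other positions of $W_i$ share a label in $C_i$, which has type $\theta_i$. The block then costs $\varphi_i(a^{j,\theta_i})$. Since the $G_j$ are disjoint,
$$\mathbb E[\varphi_i]\ \ge\ \frac{1-\delta}{q}\sum_j\varphi_i(a^{j,\theta_i})=\frac{1-\delta}{q}\,d_i(a).$$
Choose $K$ so that $\delta\le\epsilon/2$, and then $q$ so that $tND/(\eta q)\le\epsilon/2$. Together with (4), this proves Claim 4 and Lemma 4. ∎

To pass from the gap to hardness, we use a known theorem.

**Theorem 2** (Ene, Vondrák and Wu [4, Section 4], extending [15]). *Fix a finite label set and a finite set of nonnegative cost functions that contains the predicate $\mathbf 1[x_u\ne x_v]$. Consider the energies that are weighted sums of these functions and of unary terms. If one of them satisfies $\min E>R\cdot\mathrm{LP}(E)$, then under the UGC it is NP-hard to approximate these energies within $R$.*

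For $R<\rho$, choose $\Phi\in\mathcal F$ and $a$ with $D(a)>R\,\Phi(a)$. Lemma 4 with small $\epsilon$ gives the required gap. The not-equal predicate is available as a term of $\Phi$: give all labels the same type, put one position from a block of size at least two on $u$, and put all other positions on $v$. By (T1), this term is a positive multiple of $\mathbf 1[x_u\ne x_v]$. The hard instances of Theorem 2 are thus $\mathcal F$-energies. This proves Theorem 1(b).

The same construction settles the binary case.

**Proposition 1.** *Let $\mathcal F$ be expandable, and let $\rho_2$ be the supremum of $\sum_i\varphi_i(a)/\Phi(a)$ over $\Phi\in\mathcal F$ and labelings $a$ with two labels and $\Phi(a)>0$. If $\rho_2<\infty$, then $\mathcal F$-energies with two labels can be approximated within $\rho_2$ in polynomial time. Under the UGC, every factor $R$ with $1\le R<\rho_2$ is NP-hard.*

*Proof.* With two labels, one expansion from a constant labeling minimizes $\widetilde E$ exactly, and $E\le\widetilde E\le\rho_2E$.

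For the lower bound, use the construction with $K=s=2$. The proofs of Claim 3 and of (4) are unchanged. By Claim 1, both corners of a cell are self-labeled with probability at least $1/q$. The block then carries $\sigma\circ a$, so $\mathbb E[\varphi_i]\ge\varphi_i(a)/q$. Since $D\ge\sum_i\varphi_i(a)$, we obtain $\min E\ge(1-o(1))\sum_i\varphi_i(a)/q$ as $q\to\infty$. Theorem 2 applies as before. ∎

## 6. Approximation factors

We call a factor *optimal* if it is attained in polynomial time and, under the UGC, every smaller factor that is at least 1 is NP-hard.

**Corollary 1.** *Let $\beta,\gamma\ge1$ be rational. Let $h$ be concave, nondecreasing and rational on the integers, with $h(0)=0<h(1)$. The factors in Table 1 are optimal.*

| Energies | Two labels | Any number of labels |
|---|---|---|
| M2 satisfying (1) | $\beta$ | $\beta(1+\gamma)$ |
| M2 satisfying (1), each term on edges with a common tail | $1$ | $1+\beta\gamma$ |
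| M1 satisfying (1) | $\beta$ | $2\beta$ |
| M1 or M2, each term on at most $t$ edges with $f(A)=h(\lvert A\rvert)$ | $t\,h(1)/h(t)$ | $2t\,h(1)/h(t)$ |

Table 1. Optimal factors on arbitrary graphs.

*Proof.* The conditions (1) are preserved under sums of terms, so each row is a class of $\mathcal F$-energies. In row 2 each coupling is one star. In the other rows all stars are single edges. We compute $\rho$ and $\rho_2$ from (3).

For the upper bounds, let $Q(y)=\sum_k\sum_{e\in\Gamma_k(y)}f_k(e)$.

- In row 1, $\sum_i\varphi_i=Q\le\beta\Phi$ and $D\le(1+\gamma)Q$. Row 3 is the same with $\gamma=1$.
- In row 2, $\varphi_1=\Phi$ and $D\le\Phi+\gamma Q\le(1+\beta\gamma)\Phi$.
- In row 4, $D=2Q=2h(1)|\Gamma|$, and concavity gives $\Phi\ge|\Gamma|\,h(t)/t$.

For the lower bounds in rows 1–3, take $t$ edges and
$$g(A)=|A|/\beta+(1-1/\beta)\min\{1,|A|\}.$$
Let $F=\{g,\gamma g\}$ for M2 and $F=\{g\}$ for M1. These couplings satisfy (1). Give all tails one label of type $g$ and cut every edge, so that $\Phi=t/\beta+1-1/\beta$.

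In rows 1 and 3, give all heads a second label. Then $\sum_i\varphi_i=t$, and $D$ is $(1+\gamma)t$ or $2t$, respectively. In row 2, give the heads distinct labels, so that $D=\Phi+\gamma t$. Letting $t\to\infty$ gives the stated ratios. In row 4, one label on all $t$ tails and another on all heads attains both bounds. ∎

The hard instances can be made simple graphs. Give each position of each term its own variable, and tie it to the original variable by a sufficiently heavy Potts edge. Such edges belong to all four classes.

Theorem 1 has limits. It does not give the optimal factor for a fixed number of labels above two, for grids, or for a bounded number of coupled terms. For templates that are not expandable, $\rho$ is only a lower bound. For example, let the edges of a block share their *head*, and use the M2 cost with $f(A)=\min\{1,|A|\}$. Then $\Phi$ counts the labels in the block other than that of the head, and $D\le\Phi+1$ gives $\rho=2$. These energies contain set cover, however, which has no constant factor unless P = NP [5].

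## 7. Exact moves

The best expansion move for M2 is a minimum cooperative cut [10, Lemma 2], and is NP-hard to find in general. One might suspect that this is the only obstacle. We show, without the UGC, that it is not.

**Theorem 3.** *For every $\epsilon>0$, multi-label cooperative cut is NP-hard to approximate within $n^{1/2-\epsilon}$. This holds on instances with a growing number of labels and the following properties:*

1. *the unary costs are $0$ or $\infty$;*
2. *the edges are colored, and every $f_k(A)$ is the number of colors in $A$;*
3. *every subproblem with at most two candidate labels per variable, and thus every expansion or swap move, can be solved exactly in polynomial time.*

For binary cuts, the lower bound $\Omega(\sqrt{n/\log n})$ of [11] needs a value oracle, and the NP-hardness factor in [18] for counting colors is $n^{o(1)}$.

To prove Theorem 3, we start from a problem with three labels. Each variable has a list contained in $\{1,2,3\}$, and each edge has a color in $\{1,2,3\}$. An edge $(u,v)$ of color $j$ is *satisfied* if $x_u=x_v$ or $x_u=j$.

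**Claim 5.** *It is NP-hard to decide whether some labeling from the lists satisfies all edges.*

Let $\{i,j,k\}=\{1,2,3\}$. Given variables $u$ and $v$, add a variable $w$ with list $\{i,k\}$ and edges $(u,w)$, $(v,w)$ of color $j$. These edges can be satisfied if and only if $\{x_u,x_v\}\ne\{i,k\}$.

To forbid $x_u=x_v=k$, add a variable $u'$ with list $\{i,j\}$. Use the gadget twice, to require $\{x_u,x_{u'}\}\ne\{i,k\}$ and $\{x_v,x_{u'}\}\ne\{j,k\}$. A valid label for $u'$ exists unless $x_u=x_v=k$. Doing this for each $k$ and each edge of a given graph encodes 3-coloring. This proves Claim 5.

Take such an instance with $n_0$ variables, and let $r=n_0^{\lceil1/\epsilon\rceil}$. We use $\{1,2,3\}\times\mathbb Z_r$ both as labels and as colors. For each $(b,b')\in\mathbb Z_r^2$, make a copy of the instance in which $1,2,3$ are renamed to
$$(1,b),\qquad(2,b'),\qquad(3,b+b').$$
Two distinct labels occur together in at most one copy. For each label $k$, add an isolated edge of color $k$, with its tail fixed to $k$ and its head fixed to another label. The unary terms enforce all lists.

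The energy of a labeling from the lists is the number of pairs $(k,j)$ such that some cut edge has tail label $k$ and color $j$. The $3r$ pairs $(k,k)$ always occur. Any other pair comes from an unsatisfied edge, and can occur in only one copy. The optimum is therefore $3r$ if the instance is satisfiable, and at least $3r+r^2$ otherwise. Since $n=r^2n_0+6r$, the ratio exceeds $n^{1/2-\epsilon}$ for large $n_0$.

The same count shows that the energy is $3r$ plus a sum over the copies, so a subproblem can be solved in each copy separately. Discard the candidates of infinite unary cost. A copy has six pairs $(k,j)$ with $k\ne j$. For each of the $2^6$ subsets, the requirement that only these pairs occur is a conjunction of constraints on two variables each. With at most two candidates per variable, this is an instance of 2-SAT. A smallest feasible subset gives the optimum of the copy. This proves Theorem 3. ∎

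Claim 5 also explains the positivity assumption on M2 couplings. An edge that is free under every function in $F$ can be deleted. Suppose instead that $f(e)=0<f'(e)$ for some $f,f'\in F$. Put the head of $e$ on $v$ and all other positions on $u$. Give label $j$ the type $f$ and all other labels the type $f'$. This term vanishes exactly when an edge $(u,v)$ of color $j$ is satisfied. It is then NP-hard to decide whether $\min E=0$, and no finite factor is possible unless P = NP.
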